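# On the Limits of Learnable Aggregation in Description Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kietz [2002] learns Carin-$\mathcal{ALN}$ rules by summarizing the fillers of a role in a few determinate attributes. We determine which other summaries can be added. We consider all finite sets of polynomial-time generalized quantifiers over the fillers of a role, one set for the facts and one for the hypotheses, under open-world semantics with finite interpretations and unary numbers.

Terms of every fixed depth are polynomially learnable if the hypothesis quantifiers have *finite width*, as "all but $k$" does, and the fact quantifiers are *case-free*, which allows little more than $\mathcal{ALN}$. The first condition is necessary under a standard assumption on local pseudorandom generators, and the second is necessary unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

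For learning by preprocessing the lower bounds are unconditional. At width $w$ and depth $i$ over $v$ primitive concepts, every encoding into conjunctions of interval tests needs $\Omega(v^{w^i}/\log v)$ attributes. For fixed roles and numbers this is tight up to the logarithm. At infinite width no polynomial number of attributes suffices.

## 1 Introduction

The language Carin [Levy and Rousset, 1998] admits description logic terms in the bodies of Horn rules, and Rouveirol and Ventos [2000] suggested its $\mathcal{ALN}$ version as a hypothesis language for Inductive Logic Programming (ILP). Kietz [2002] explained why this is attractive. A value or number restriction replaces the many fillers of a role by one summary. Terms of bounded depth can therefore be compiled into polynomially many determinate attributes and handed to an ILP system. His outlook asks for more expressive background knowledge and for an analysis of aggregation-based learners [Krogel and Wrobel, 2001; Knobbe et al., 2001]. It leaves open how far beyond $\mathcal{ALN}$ the method reaches.

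We answer this question for all summaries that are generalized quantifiers [Lindström, 1966] over the fillers of one role. Examples are "some", "most", "an even number", "all but two" and "more $C$ than $D$". The answers for hypotheses and for facts are different. Hypotheses may use any monotone quantifier whose failure is always witnessed by a bounded number $w$ of exceptions. The price is an exponent $w^i$ at depth $i$, which is invisible in $\mathcal{ALN}$ because there $w=1$. Facts may not tolerate even one exception. Under the two assumptions named in the abstract, no other choice of quantifiers is polynomially learnable at every fixed depth.

Several ingredients are known for particular constructors. Our normal form extends the rewriting of $k$-term DNF as $k$-CNF [Pitt and Valiant, 1988], and Cohen [1995] studied the related restriction of bounded indeterminacy in ILP. Giving each monomial of a DNF its own filler is the reduction of Auer et al. [1998] for multiple-instance learning, that is, for "some". Lenzerini and Schaerf [1991] observed that queries can be more expressive than facts without loss of tractability. Schaerf [1993] and Krisnadhi and Lutz [2007] derived coNP-hardness from reasoning by cases.

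Learnability has been classified for Boolean connectives with unbounded nesting [Dalmau, 1999; ten Cate, 2026], and Bezhanishvili et al. [2026] discuss modal fragments. For description logics with qualified counting there are sample-efficient learners without a polynomial time bound [Funk et al., 2026]. To our knowledge, the two criteria given here, their necessity for arbitrary quantifiers, and the exact exponent are new.

Section 2 defines the logics and the two criteria. Section 3 gives the learning algorithm (3.1), the lower bounds for facts (3.2) and for hypotheses (3.3), and the resulting borderline (3.4). Section 4 applies the results to rules with a Horn part and to common aggregates.

## 2 The Description Logics $\mathcal{ALN}(\mathcal Q)$

We write $[m]$ for $\{1,\dots,m\}$. Interpretations are finite, different constants denote different objects, and numbers in terms are written in unary.

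**Definition 1 (quantifiers and terms).** A *quantifier* $Q$ of arity $p\ge1$ assigns to every $m\ge 0$ a family $Q_m$ of subsets of $[m]\times[p]$, closed under permutations of $[m]$. The members of $Q_m$ are called *admissible*. Admissibility must be decidable in time polynomial in $m$. Every set $\mathcal Q$ of quantifiers in this paper is finite and contains $\forall$, given by $p=1$ and $\forall_m=\{\emptyset\}$.

The terms of $\mathcal{ALN}(\mathcal Q)$ are
$$\top,\quad \bot,\quad P,\quad \neg P,\quad {\ge}n\,r,\quad {\le}n\,r,\quad C\sqcap D,\quad Q\,r.(C_1,\dots,C_p),$$
where $P$ is a primitive concept, $r$ is a role and $Q\in\mathcal Q$. All but the last have their usual meaning. An object with $r$-fillers $y_1,\dots,y_m$ satisfies $Q\,r.(C_1,\dots,C_p)$ iff its *exception set* $\{(j,l)\mid y_j\text{ fails }C_l\}$ is in $Q_m$. The *depth* of a term is its nesting depth of quantifiers.

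Thus $\mathcal{ALN}$ is $\mathcal{ALN}(\{\forall\})$. The quantifier "all but $k$" admits the sets $X$ with $|X|\le k$, and "some" admits those with $|X|<m$.

**Definition 2 (width).** The *width* of $\mathcal Q$ is the least $w$ such that, for all $Q\in\mathcal Q$ and all $m$, a set is in $Q_m$ iff all its subsets with at most $w$ elements are. If there is no such $w$, the width is infinite.

Equivalently, $\mathcal Q$ has width $w$ iff every $Q_m$ is closed under subsets and the largest minimal inadmissible set has $w$ elements.

Suppose the width is 1 and $Q_m\neq\emptyset$. Call argument $l$ of $Q$ *active at $m$* if $m\ge1$ and $\{(1,l)\}\notin Q_m$. For an object with $m$ fillers, $Q$ then says exactly that all fillers satisfy all active arguments.

**Definition 3 (case-free).** Let $\mathcal Q$ have width 1 and let $\mathcal S\subseteq\mathcal Q$. A number $m$ is *possible* for $\mathcal S$ if $Q_m\ne\emptyset$ for all $Q\in\mathcal S$. Its *active set* consists of the pairs $(Q,l)$ with $Q\in\mathcal S$ and $l$ active at $m$. The set $\mathcal Q$ is *case-free* if, for every $\mathcal S$ and every interval that contains a possible number, the active sets of the possible numbers in that interval have a least element under inclusion. Sets of width greater than 1 are not case-free.

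Finite width gives a normal form.

**Definition 4 (basic terms).** Let $\mathcal Q$ have finite width $w$. The terms $\bot$, $P$, $\neg P$, ${\ge}n\,r$ and ${\le}n\,r$ are *basic*. So is $Q\,r.(C_1,\dots,C_p)$ if the $C_l$ are conjunctions of basic terms with at most $w$ conjuncts in total. The empty conjunction is $\top$.

**Lemma 1 (normal form).** *Fix $\mathcal Q$ of finite width $w$ and a depth $i$. Every term of depth at most $i$ is equivalent to a conjunction of basic terms of depth at most $i$ that use only its numbers. With $v$ primitive concepts, $\rho$ roles and numbers up to $N$, there are polynomially many such basic terms. For fixed $\rho$ and $N$ there are $O(v^{w^i})$.*

*Proof.* We use induction on the term. Only $H=Q\,r.(C_1,\dots,C_p)$ needs an argument, and we may assume that each $C_l$ is a conjunction of basic terms. A *selection* is obtained from $H$ by deleting all but at most $w$ of these conjuncts. Deleting conjuncts only removes exceptions, so $H$ implies every selection.

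If an object fails $H$, its exception set has an inadmissible subset $X$ with $|X|\le w$. For each $(j,l)\in X$ keep one conjunct of $C_l$ that $y_j$ fails. The exception set of this selection contains $X$, so the object fails the selection. Hence $H$ is equivalent to the conjunction of its selections.

Let $\beta_i$ count the basic terms of depth at most $i$, and let $p$ be the largest arity. Then $\beta_0\le 1+2v+2\rho(N+1)$ and $\beta_{i+1}\le\beta_0+|\mathcal Q|\,\rho\,(p\beta_i+1)^w$, which gives the bounds. $\square$

For example, all cars of a train but one are short, closed and loaded iff the same holds for each two of these three properties.

All our lower bounds use the following construction.

**Definition 5 (gates).** A *gate* consists of a finite tree with $r$-edges, possibly labelled with primitive concepts, leaves $\lambda_1,\dots,\lambda_d$ that need not be distinct, and a term $K(A_1,\dots,A_d)$ with $d$ slots. To use it, we place the tree in an interpretation without changing its labels or giving its nodes further $r$-fillers. We fill each slot $t$ with a term $A_t$ that holds at all leaves other than $\lambda_t$.

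It is an *OR-gate* if in every such use the root satisfies $K$ iff some $A_t$ holds at $\lambda_t$. It is a *NOT-gate* if $d=1$ and the root satisfies $K$ iff $A_1$ fails at $\lambda_1$.

**Lemma 2 (existence of gates).**

*(a) If some $Q_m$ has a minimal inadmissible set with $w\ge1$ elements, then for every $i$ there is an OR-gate of depth $i$ with $w^i$ slots.*

*(b) If some $Q_m$ is not closed under subsets, there is a NOT-gate of depth 1.*

*Proof.* (a) Let $X$ be that set. For $i=0$ take one node and $K_0(A)=A$. For $i+1$ put $m$ copies of the previous tree below a new root. Give each $e=(j,l)\in X$ its own tuple $\bar A^e$ of $w^i$ slots, whose distinguished leaves are those of copy $j$. Let $K_{i+1}=Q\,r.(C_1,\dots,C_p)$, where $C_l$ is the conjunction of the terms $K_i(\bar A^e)$ over the $e\in X$ with second component $l$.

For $e=(j,l)$, the slots $\bar A^e$ hold at all leaves of every copy other than $j$. So $K_i(\bar A^e)$ holds at the roots of those copies. The exception set of the new root therefore consists of the $e=(j,l)\in X$ for which $K_i(\bar A^e)$ fails in copy $j$. By minimality it is inadmissible iff it equals $X$. By induction this happens iff every slot fails at its leaf.

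(b) There are $X\notin Q_m$ and $(j,l)\notin X$ with $X\cup\{(j,l)\}\in Q_m$. Take a root with $m$ leaves and primitive concepts $G_1,\dots,G_p$, where $G_{l'}$ fails at leaf $j'$ iff $(j',l')\in X$. Let $\lambda_1$ be leaf $j$ and let
$$K(A)=Q\,r.(G_1,\dots,G_l\sqcap A,\dots,G_p).$$
The exception set is $X$ if $A$ holds at $\lambda_1$, and $X\cup\{(j,l)\}$ otherwise. $\square$

So every set of width greater than 1 has a gate of depth 1 that is a NOT-gate or an OR-gate with at least two slots. We call such a gate *proper*.

Gates can be connected by further roles $s_1,\dots,s_d$. Fill slot $t$ with a term $\forall s_t.C$, and give $s_t$-fillers to no leaf except $\lambda_t$. The slot then holds at all other leaves, as required. We say that it *points to* the $s_t$-fillers of $\lambda_t$.

## 3 Induction with Additional Quantifiers

We use one set of quantifiers $\mathcal A$ for the facts and another set $\mathcal H$ for the hypotheses. As in [Rouveirol and Ventos, 2000], each example carries its own facts. Until section 4 the hypothesis is a single rule $h(X)\leftarrow H(X)$, which we identify with the term $H$.

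**Definition 6 (the learning problem).** An *example* $(B,a)$ consists of a constant $a$ and a consistent finite set $B$ of facts $r(b,b')$ and $C(b)$, with $C$ in $\mathcal{ALN}(\mathcal A)$. A term $H$ *covers* the example if $B\models H(a)$.

The pair $(\mathcal A,\mathcal H)$ is *polynomially learnable at depth $i$* if there is an algorithm with the following property. It receives the vocabulary, a bound $N$ on the sizes of the target and the examples, and $\varepsilon,\delta>0$. It draws examples from an arbitrary distribution, labelled by a target in $\mathcal{ALN}(\mathcal H)$ of depth at most $i$. In time polynomial in the size of the vocabulary, $N$, $1/\varepsilon$ and $1/\delta$, it outputs a polynomial-time evaluable hypothesis. With probability at least $1-\delta$, this hypothesis has error at most $\varepsilon$.

We *describe an object completely* by listing its role facts, $P$ or $\neg P$ for every primitive concept, and ${\le}m\,r$ for every role $r$ on which it has $m$ fillers. If all objects of an interpretation are described completely, coverage is truth in that interpretation. Lower bounds that use only such examples hold for every $\mathcal A$, and also under the closed-world assumption.

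### 3.1 Completion and coverage

In this subsection $\mathcal A$ is case-free and $\mathcal H$ has finite width $w$.

The *type* of a number $m$ consists of $m'=\min(m,w)$ and, for each $Q\in\mathcal A\cup\mathcal H$, the members of $Q_m$ contained in $[m']\times[p]$. It determines whether $m$ is possible, its active sets, and, up to permutation, the inadmissible sets with at most $w$ elements. There are finitely many types. Hence there is a constant $m_0$ such that every number above $m_0$ has a *recurring* type, one shared by infinitely many numbers. We build $m_0$ and the list of recurring types into our algorithms.

**Definition 7 (completion).** Start with the constants of $B$ as nodes, and with $\Gamma(b)=\{C\mid C(b)\in B\}$. A number $m$ is *available* for a node $x$ and a role $r$ if

- it is possible for the set of quantifiers $Q$ with a term $Q\,r.(\dots)$ in $\Gamma(x)$,
- it obeys the number restrictions on $r$ in $\Gamma(x)$, and
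- it is at least the number of constants $b$ with $r(x,b)\in B$.

Apply the following rules until nothing changes.

1. **Split.** If $C\sqcap D\in\Gamma(x)$, add $C$ and $D$ to $\Gamma(x)$.
2. **Propagate.** Suppose some number is available for $x$ and $r$, but 0 is not. Create the node $xr$ with empty $\Gamma(xr)$, unless it exists. Let $U$ be the least active set of an available number. For every $Q\,r.(C_1,\dots,C_p)\in\Gamma(x)$ and $(Q,l)\in U$, add $C_l$ to $\Gamma(xr)$ and to every $\Gamma(b)$ with $r(x,b)\in B$.
3. **Fail** if $\Gamma(x)$ contains $\bot$, or both $P$ and $\neg P$, or if no number is available for $x$ and some $r$.

The set $U$ exists because $\mathcal A$ is case-free.

**Lemma 3 (completion decides consistency).** *Completion takes polynomial time, and it fails iff $B$ is inconsistent.*

*Proof.* Let $I$ be a model of $B$. Put $I(b)=\{b^I\}$, and let $I(xr)$ be the set of all $r$-fillers of members of $I(x)$. We claim that for every node $x$ the set $I(x)$ is nonempty and all its members satisfy $\Gamma(x)$. This holds initially and is preserved by rule 1. While it holds, the number of $r$-fillers of each member of $I(x)$ is available. In rule 2 this number is therefore positive and its active set contains $U$. So rule 2 preserves the claim, and rule 3 never applies.

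Conversely, suppose completion ends without failure. For each $x$ and $r$ choose an available number with least active set, and choose 0 if it is available. Start from the constants and role facts of $B$. Bring the number of $r$-fillers of each object for node $x$ up to the chosen number by adding new objects for node $xr$, and continue recursively. Let $P$ hold at an object for $x$ iff $P\in\Gamma(x)$. By induction on terms, every object for $x$ satisfies $\Gamma(x)$. In particular, a quantified term holds because the chosen number is possible and rule 2 has passed its active arguments to all fillers. This is a finite model of $B$.

If $\Gamma(br_1\dots r_j)$ is nonempty, then $r_1,\dots,r_j$ are the roles of the $j$ innermost quantifiers around some subterm occurrence in $B$. There are $O(|B|^2)$ such words. A created node with empty $\Gamma$ has no children. So there are polynomially many nodes, each labelled with subterms of $B$.

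The rules need to know only which types occur in an interval. If the interval is bounded, its upper end occurs in unary in $B$, and we inspect all its members. Otherwise we inspect those up to $m_0$ and add the recurring types. $\square$

**Lemma 4 (coverage by basic terms).** *For fixed $i$, it is decidable in polynomial time whether a basic $\mathcal{ALN}(\mathcal H)$ term $E$ of depth at most $i$ covers an example $(B,a)$.*

*Proof.* We define the *refutations* of $E(x)$, which are sets of $\mathcal{ALN}$ facts. For $\bot$ the refutation is empty. For $P$, $\neg P$, ${\le}n\,r$ and ${\ge}n\,r$ with $n\geq1$, it asserts of $x$ the term $\neg P$, $P$, ${\ge}(n+1)\,r$ and ${\le}(n-1)\,r$, respectively. The term ${\ge}0\,r$ has none.

For $E=Q\,r.(C_1,\dots,C_p)$ choose

- a degree $m$ and a set $X\subseteq[\min(m,w)]\times[p]$ with $|X|\le w$ and $X\notin Q_m$,
- distinct constants $y_j$ for the indices $j$ that occur in $X$, and
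- for each $(j,l)\in X$, a conjunct $E'$ of $C_l$ and a refutation of $E'(y_j)$.

The refutation consists of these refutations, the facts $r(x,y_j)$, and the facts $({\ge}m\,r)(x)$ and $({\le}m\,r)(x)$. Constants are taken from the example or from a pool of $w+\dots+w^i$ new ones.

By induction, $E(a)$ fails in every model of a refutation of it. Conversely, let $E(a)$ fail in a model of $B$. Choose the actual degrees, and recursively an inadmissible subset of at most $w$ actual exceptions. Give each chosen object that has no name a constant from the pool. The resulting refutation is true in the model. Hence $B\not\models E(a)$ iff $B\cup R$ is consistent for some refutation $R$. We may require that $R$ chooses at most one degree for each constant and role.

A refutation has a bounded number of facts, so there are polynomially many choices apart from the degrees. Let $\mu$ be one more than the maximum of $m_0$, the number of constants, and the numbers in $B$ and $E$. If $R$ chooses a degree $m>\mu$ for $x$ and $r$, this degree violates every other at-most restriction on $r$ that reaches $x$ and meets all other lower bounds. The two facts that state it are never propagated. The run of completion and the permitted sets $X$ therefore depend only on the type of $m$.

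It suffices to try the degrees up to $\mu$ and, symbolically, one larger degree for each recurring type. Lemma 3 decides each case. $\square$

**Theorem 1 (learnability).** *If $\mathcal A$ is case-free and $\mathcal H$ has finite width, then $(\mathcal A,\mathcal H)$ is polynomially learnable at every fixed depth $i$. The hypothesis is an $\mathcal{ALN}(\mathcal H)$ term of depth at most $i$.*

*Proof.* A conjunction is entailed iff each conjunct is. By Lemma 1 the target is therefore a conjunction of some of the polynomially many Boolean attributes "$B\models E(a)$", with $E$ basic. Lemma 4 computes these attributes. Output the conjunction of those that hold in all positive examples, which is the algorithm of Valiant [1984]. $\square$

### 3.2 Facts that are not case-free

**Lemma 5 (a forced choice).** *If $\mathcal A$ is not case-free, there are a term pattern $O(\cdot)$ and a set of facts $F(x,b,b')$, whose other constants are new, such that for every term $C$:*

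*(i) in every model of $F$, if $x$ satisfies $O(C)$, then $b$ or $b'$ satisfies $C$;*

*(ii) every interpretation containing $b$ and $b'$ extends to a model of $F$ in which $x$ satisfies $O(C)$ if $b$ or $b'$ satisfies $C$. The extension adds only new objects, among them $x$, and edges that start at new objects.*

*Proof.* First let the width exceed 1, and take a proper gate with root $x$.

For an OR-gate let $O(C)=K(\forall s_1.C,\dots,\forall s_d.C)$. The first slot points to $b$ and the others point to $b'$.

For a NOT-gate let $O(C)=K(\forall s_1.K(\forall s_1.C))$. The slot points to the roots of two further copies of the gate, whose slots point to $b$ and $b'$.

In both cases let $F$ describe the nodes of the gates completely. In every model of $F$, the object $x$ then satisfies $O(C)$ iff $b$ or $b'$ satisfies $C$. This gives (i) and (ii).

Now let the width be 1, and let $\mathcal S$ and an interval violate Definition 3. There are finitely many active sets, so we may take a finite interval $[n_1,n_2]$. The number 0 is not a possible member of it, since its active set is empty and would be least.

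Let $U_1$ be a minimal active set, attained at $m_1$. Since it is not least, some possible $m_2$ in the interval has an active set that misses an argument $\alpha\in U_1$. Let $O(C)$ be the conjunction of ${\ge}n_1\,r$, ${\le}n_2\,r$ and one term $Q\,r.(\dots)$ for each $Q\in\mathcal S$. Put $\forall s_1.C$ into argument $\alpha$, put $\top$ into the other arguments in $U_1$, and put $\forall s_2.C$ into all arguments outside $U_1$. Let
$$F=\{r(x,y),\ s_1(y,b),\ s_2(y,b')\}.$$

If $x$ satisfies $O(C)$, its active set either equals $U_1$ or contains an argument outside $U_1$. Accordingly $b$ or $b'$ satisfies $C$, which is (i). For (ii), give $x$ exactly $m_1$ fillers if $b$ satisfies $C$, and $m_2$ fillers otherwise. The fillers other than $y$ have no fillers themselves. $\square$

**Theorem 2 (lower bound for facts).** *If $\mathcal A$ is not case-free, it is coNP-hard to decide whether a fixed primitive concept covers an example. This holds over a fixed vocabulary and with the terms in the facts drawn from a fixed finite set. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no pair $(\mathcal A,\mathcal H)$ is then polynomially learnable, even at depth 0.*

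*Proof.* Satisfiability is NP-complete for 3-CNF formulas $\varphi$ in which each clause has only positive or only negative literals [Garey and Johnson, 1979]. Obtain $\varphi'$ by adding a new variable $a$ to every positive clause and repeating a literal in every negative clause. Treat the variables as constants.

For a clause on $b_1,\dots,b_4$, take new constants $x,x_1,x_2$ and the facts
$$F(x_1,b_1,b_2)\cup F(x_2,b_3,b_4)\cup F(x,x_1,x_2).$$
Add $O(O(P))(x)$ for a positive clause and $O(O(\neg P))(x)$ for a negative one. Let $B$ be the union over all clauses.

By (i), the extension of $P$ in any model of $B$ satisfies $\varphi'$. By (ii), applied first to $x_1,x_2$ and then to $x$, every satisfying assignment of $\varphi'$ extends to a model. Here we use that edges starting at new objects do not change the truth of terms at old ones.

Making only $a$ true satisfies $\varphi'$, so $B$ is consistent. Moreover, $B\models P(a)$ iff $\varphi$ is unsatisfiable.

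Schapire [1990] proved that a concept learnable in polynomial time with polynomial-time evaluable hypotheses is computed exactly by circuits of polynomial size. A learner for the target $P$ would thus give such circuits for unsatisfiability. $\square$

### 3.3 Hypotheses of large width

Fix a gate with $d$ slots, and $n$ Boolean variables. Take a primitive concept $P_{t,L}$ for every slot $t$ and literal $L$. For $z\in\{0,1\}^n$, label the tree so that $P_{t,L}$ fails at a node iff that node is $\lambda_t$ and $L$ is false in $z$. Let $e_z$ be the complete description of this tree, with the root as its distinguished constant.

We put a monomial $M$ into slot $t$ by filling the slot with the conjunction of the $P_{t,L}$ for $L\in M$. Definition 5 gives:

$(*)$ An OR-gate filled with $M_1,\dots,M_d$ covers $e_z$ iff $z$ satisfies $M_1\vee\dots\vee M_d$. A NOT-gate filled with $M$ covers $e_z$ iff $z$ falsifies $M$.

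The growing vocabulary can be avoided.

**Lemma 6 (a fixed vocabulary).** *Let $\mathcal H$ have width greater than 1. Completely described examples and negation-free terms over a role $r$ and primitive concepts $P_1,\dots,P_v$ can be translated in polynomial time into a vocabulary that depends only on $\mathcal H$. The translation preserves coverage and increases the depth by at most 3.*

*Proof.* Fix a proper gate and further roles $s_0,q$. For an OR-gate let
$$D_\nu=K(\forall s_1.{\le}(\nu-1)\,q,\ \forall s_2.{\ge}(\nu+1)\,q,\ \dots,\ \forall s_d.{\ge}(\nu+1)\,q),$$
and for a NOT-gate let $D_\nu=K(\forall s_1.({\ge}\nu\,q\sqcap{\le}\nu\,q))$. Let $T_{\nu'}$ be a copy of the gate in which all slots point to an object with $\nu'$ fillers for $q$. Its root satisfies $D_\nu$ iff $\nu\neq\nu'$.

Replace $P_\nu$ by $\forall s_0.D_\nu$. For each original object and each $P_{\nu'}$ that fails there, attach the root of a copy of $T_{\nu'}$ as an $s_0$-filler. Describe the result completely. Then $\forall s_0.D_\nu$ holds at exactly those original objects at which $P_\nu$ held. $\square$

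We first bound what preprocessing can achieve.

**Definition 8 (table encoding).** A *table encoding* with $c$ attributes maps examples to points of $\mathbb R^c$ and targets to products of $c$ intervals, so that coverage becomes membership. The maps need not be computable. They may depend on the vocabulary and on a bound for the sizes of examples and targets.

This includes encodings like that of Kietz [2002], whose results are constant-free $ij$-determinate $k$-literal-local clauses with interval tests on determinate arguments. For fixed parameters and bounded arity of the body predicates, such clauses have a table encoding of polynomial size. One names each determinate variable by the way it is computed, and takes an attribute for every literal, local part and numeric argument over these names [Džeroski et al., 1992; Cohen, 1995].

**Theorem 3 (lower bound for preprocessing).**

*(a) Fix $\mathcal H$ of finite width $w$ and a depth $i$. A table encoding of the terms of depth at most $i$ over $v$ primitive concepts needs $\Omega(v^{w^i}/\log v)$ attributes. This holds even for one role, completely described examples with $O(1)$ objects, and targets with $O(1)$ symbols and no number restrictions. For a fixed set of roles and a fixed bound on the numbers in targets, $O(v^{w^i})$ attributes suffice.*

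*(b) If $\mathcal H$ has infinite width, no polynomial in the sizes of the vocabulary, the examples and the targets bounds the number of attributes needed at depth 1. The same holds at depth 4 over a fixed vocabulary.*

*Proof.* The upper bound is Lemma 1.

For the lower bounds, suppose we have a NOT-gate or an OR-gate with $d$ slots. By $(*)$, either gate expresses every clause with $d$ literals. A parity of $d$ variables is a conjunction of $2^{d-1}$ such clauses. We thus obtain $\pi=\binom nd$ targets, whose number of symbols is independent of $n$.

Represent each target by the function $\chi$ that is $1$ at $z$ if it covers $e_z$, and $-1$ otherwise. For uniform $z$, these functions are orthonormal and have mean 0.

Fix one attribute of a table encoding. For each target consider the set of $z$ whose value lies below the target's interval. These sets are nested, so we can number the targets such that the sets are $Z_1\supseteq\dots\supseteq Z_\pi$. On $Z_j$ all of $\chi_1,\dots,\chi_j$ equal $-1$. Hence
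$$j^2\Pr[Z_j]\le\mathrm E\big[(\chi_1+\dots+\chi_j)^2\big]=j,$$
and $\sum_j\Pr[Z_j]\le1+\ln\pi$. The same holds for values above the intervals.

Each target rejects half of all $z$, and each rejection is caused by one of the $2c$ interval ends. Summing over the targets gives $\pi/2\le2c\,(1+\ln\pi)$. For fixed $d$ this is $c=\Omega(n^d/\log n)$.

For (a), Lemma 2 gives $d=w^i$, and we take $n=\lfloor v/2d\rfloor$. For (b), it gives at depth 1 either a NOT-gate or OR-gates with arbitrarily many slots. So $d$ can be arbitrarily large, while for each fixed $d$ the vocabulary and the examples have $O(n)$ symbols. The polynomial in Lemma 6 does not depend on $d$, which gives the last claim. $\square$

To cover all learners we need an assumption. For a Boolean predicate $f$ of fixed arity and a constant $\sigma>1$, the generator of Goldreich [2000] draws a uniform secret $\xi\in\{0,1\}^n$ and $n^\sigma$ independent uniform tuples $S$ of distinct indices. It outputs the pairs $(S,f(\xi_S))$. Call it *secure* if no probabilistic polynomial-time algorithm distinguishes this output, with advantage above $1/3$, from one in which the values of $f$ are replaced by random bits.

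- **(A1)** For every $\sigma>1$, some predicate makes the generator secure.
- **(A2)** For every integer $\sigma\ge2$, the generator is secure for the predicate that adds, modulo 2, the parity of $5\sigma$ bits and the majority of $37\sigma$ further bits.

(A1) is Assumption 2.1 of Daniely and Vardi [2021]. Their Theorem 3.1 derives from it that, for every $\tau(n)\to\infty$, DNF formulas with $n$ variables and $\tau(n)$ monomials are not polynomially learnable. The stronger (A2) is an instance of a conjecture of Applebaum and Lovett [2016].

**Theorem 4 (lower bound for all learners).**

*(a) Assume (A1). If $\mathcal H$ has infinite width, then $(\mathcal A,\mathcal H)$ is not polynomially learnable at depth 1, nor at depth 4 over a fixed vocabulary.*

*(b) Assume (A2). Let $\mathcal H$ have finite width $w$, and let $\sigma\ge2$ be an integer with $42\sigma\le w^i$. On targets and examples with $O(n)$ symbols, every polynomial-time learner at depth $i$ needs more than $n^\sigma/2$ examples for infinitely many $n$, already for $\varepsilon=\delta=1/10$.*

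*Proof.* (a) If there is a NOT-gate, then by $(*)$ a conjunction of its instances expresses the complement of any DNF. Exchanging the labels turns a learner for $(\mathcal A,\mathcal H)$ into a learner for DNF.

Otherwise some $Q\in\mathcal H$, of arity $p$, has minimal inadmissible sets of unbounded size. Among all $m\le(\log_2 n)/p$, find a largest such set by exhaustive search. This takes polynomial time, and the size $\tau(n)$ of the set tends to infinity. The resulting OR-gate expresses every DNF with $\tau(n)$ monomials on examples of polynomial size.

Both cases contradict the theorem of Daniely and Vardi. Lemma 6 gives the statement about a fixed vocabulary.

(b) We follow their method. Encode a tuple $S$ of length $42\sigma$ by bits $z_{t,j}$ that are true iff $S_t=j$. For a secret $\xi$ and a bit $b$, let $M_{t,b}$ be the conjunction of the $\neg z_{t,j}$ with $\xi_j=b$. It is true iff $\xi_{S_t}\ne b$. Therefore
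$$f(\xi_S)=\bigwedge_{\bar b:\,f(\bar b)=0}\ \bigvee_{t=1}^{42\sigma}M_{t,b_t}.$$
By $(*)$ and Lemma 2, with a monomial repeated in the unused slots, this is a target of depth $i$ with $O(n)$ symbols.

Suppose $n^\sigma/2$ examples suffice for all large $n$. Run the learner, within its time bound, on the first half of the given pairs. Accept iff it returns a hypothesis that errs on less than a quarter of the second half. The output of the generator is accepted with probability at least $9/10-o(1)$, and random bits are accepted with probability $o(1)$. This contradicts (A2). $\square$

### 3.4 The borderline

**Theorem 5 (classification).** *Assume (A1) and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Then $(\mathcal A,\mathcal H)$ is polynomially learnable at every fixed depth iff $\mathcal A$ is case-free and $\mathcal H$ has finite width. If $\mathcal A=\mathcal H$, the criterion is that this set is case-free, and (A1) is not needed.*

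*Proof.* Combine Theorems 1, 2 and 4(a). A case-free set has width 1, so Theorems 1 and 2 suffice when $\mathcal A=\mathcal H$. $\square$

Kietz uses the same terms in facts and in hypotheses. In that setting, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, quantifiers can add to $\mathcal{ALN}$ only tests on the number of fillers and value restrictions that are switched on by such tests.

## 4 Applying the results

### 4.1 Rules with a Horn part

The lower bounds apply to every class of rules that contains the rules $h(X)\leftarrow H(X)$ used above. The upper bound extends as follows. Let the facts also contain ground atoms of *ordinary* predicates, which are neither roles nor primitive concepts. The head predicate does not occur in the facts.

**Corollary 1 (reduction to ILP).** *Let $\mathcal A$ be case-free, let $\mathcal H$ have finite width, and fix $i$. Consider non-recursive rules whose bodies consist of ordinary atoms and of $\mathcal{ALN}(\mathcal H)$ terms of depth at most $i$ on head or determinate variables. Such rules and their examples can be translated in polynomial time into Horn clauses and ground atoms, preserving coverage. The ordinary atoms of a rule are unchanged, and each term becomes a set of unary literals on the same variable.*

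*Proof.* Replace each term by literals $p_E$ for the basic terms $E$ in its normal form. Keep the ordinary facts, and add $p_E(b)$ whenever $B\models E(b)$, using Lemma 4.

A model of $B$ remains a model when the ordinary predicates are cut down to the listed facts, and this changes no term. So only matches of the ordinary atoms in the listed facts matter. All these matches agree on the head and determinate variables. The rule therefore covers the example iff there is such a match and each term is entailed for its constant. This is when the Horn clause covers the translated example. $\square$

The translation preserves determinacy and locality, so the ILP results used by Kietz [2002] apply. Under the closed-world assumption there is only one interpretation, and the same translation works with arbitrary predicates in the Horn part.

Under open-world semantics the argument does not extend to role atoms. The rule $h(X)\leftarrow r(X,Y),[\forall r.{\ge}1\,r](Y)$ derives $h(a)$ from the single fact $r(a,a)$. Either $a$ satisfies the term, or $a$ has a filler without $r$-fillers, and that filler satisfies it. Yet the term is entailed for no constant.

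### 4.2 Choosing aggregates

Table 1 applies Theorem 5, under its assumptions, to some quantifiers. Each is taken together with $\forall$.

| Statement about the fillers | Width | In hypotheses | In facts |
|---|---|---|---|
| their number is even | 1 | yes | yes |
| if their number is even, all are $C$ | 1 | yes | yes |
| if their number is odd, all are $C$ | 1 | yes | yes |
| both preceding quantifiers allowed | 1 | yes | no |
| each is $C$ or $D$ | 2 | yes | no |
| all but $k$ are $C$, for fixed $k\ge1$ | $k+1$ | yes | no |
| some, most, or at least 99% are $C$ | $\infty$ | no | no |
| at most $k$ are $C$ | $\infty$ | no | no |
| more are $C$ than $D$ | $\infty$ | no | no |

**Table 1.** Quantifiers that preserve polynomial learnability at every fixed depth

A single quantifier of arity 1 and width 1 is always case-free together with $\forall$, because the active sets form a chain. In the fourth row the numbers 1 and 2 have incomparable active sets. So two fact languages can each be harmless while their union is not. Hypothesis quantifiers, in contrast, can be combined freely, since the width of a union is the larger of the two widths.

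Tolerance to exceptions is possible but expensive. Over fixed roles and numbers, $\mathcal{ALN}$ needs $O(v)$ attributes at any fixed depth. With "all but one", depth 3 already needs $v^8$ attributes up to a logarithmic factor. With a fixed percentage of exceptions, no polynomial number is enough at depth 1.

## 5 Summary and Outlook

We have determined, under two complexity assumptions, which quantifiers over the fillers of a role keep description logic terms of bounded depth learnable. Hypotheses need finite width and facts need to be case-free. Without any assumption, the size of the best table encoding has exponent exactly $w^i$ in the number of primitive concepts, for fixed roles and numbers.

The classification does not cover quantifiers that compare several roles, aggregates of numeric values, or terminological axioms. Our upper bound also leaves open the case of binary numbers, and that of role atoms in the Horn part under open-world semantics.
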